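# How Many Objectives Determine the Stability Margin in Multi-Objective LQR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slowest closed-loop decay rate on the Pareto front of the discrete-time multi-objective linear quadratic regulator (LQR), with stabilizable dynamics and positive definite costs. We ask how many objectives must be combined before this rate becomes visible, and show that the threshold is the number of inputs $d$. For $d\ge2$, all compromises among $d-1$ objectives can be arbitrarily fast while the front contains an arbitrarily slow controller. Compromises among $d$ objectives determine the rate up to a factor $O(d^{5/2})$, and polynomial growth of this factor is unavoidable. Compromises among $\lceil(1+\epsilon)d\rceil$ objectives, for $0<\epsilon\le1$, determine it up to $O(\epsilon^{-5/2})$. These factors do not depend on the state dimension, the total number of objectives, the dynamics, or the costs. With one input and $n$ states, the individually optimal controllers determine the rate up to a factor of order $n$, and this order is sharp.

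## 1. Introduction

A feedback controller often serves several parties, each with its own cost. A common approach is to compute the Pareto front and let the parties choose a compromise from it. In LQR every such compromise stabilizes the system, but the speed at which it does so matters. For example, Jadbabaie, Shah, and Sinclair (2024) approximate the front using a grid of scalarization weights, and their guarantee degrades as the largest closed-loop spectral radius on the front approaches one. They show by compactness that this radius is less than one.

This leaves open where slow compromises come from. If each party's own optimal controller is fast, must every compromise be fast? If not, is it enough to check compromises between two parties, or among three? To our knowledge these questions have not been studied. We show that the answer is governed by the number of inputs.

### 1.1. Our Contributions

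We consider stabilizable systems with $n$ states, $d$ inputs, and $m$ positive definite costs. Let $\beta_k$ be the slowest decay rate among compromises of at most $k$ objectives, and let $\bar\beta$ be the slowest rate on the whole front.

**Margin guarantee** (Theorem 1). For $\max\{d,2\}\le k\le2d$, we prove that $\beta_k/\bar\beta=O(r^{5/2})$, where $r=(d+1)/(k-d+1)$. For instance, compromises among $\lceil1.01d\rceil$ objectives determine the margin of the entire front up to an absolute constant.

**Lower bounds** (Theorem 2). No bound exists for $k<d$, even with diagonal costs and $n=d$. In the range of Theorem 1 the ratio can be as large as $r^{1/8}/3$, so its worst case grows polynomially in $r$.

**Single-input systems** (Theorem 3). For $k=d=1$, we prove that $\sinh\bar\beta\ge\sin(\pi/(2n))\sinh\beta_1$, with an asymptotically optimal coefficient. This is the only case with $k\ge d$ in which the loss must grow with $n$.

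### 1.2. Related Work

**Multi-objective control.** Weighted sums generate the LQR Pareto front; see Mäkilä (1989) and Jadbabaie et al. (2024). The usual Lyapunov estimate bounds the squared closed-loop spectral radius by $1-\sigma_{\min}(Q)/\|P\|$, where $P$ solves the Riccati equation. That estimate depends on the conditioning of the instance. Ehrgott and Nickel (2002) study how many criteria are needed to decide Pareto optimality. Their count grows with the number of decision variables, which is $nd$ here.

**Stability of polytopes.** The closest results test a polytope of polynomials or matrices on its faces (Bartlett et al. 1988, Cobb and DeMarco 1989). The general matrix problem is NP-hard (Gurvits and Olshevsky 2009). The dimension count behind these face tests gives $\beta_{2d+1}=\bar\beta$, and we use it as our first step. It does not reach $k$ near $d$, because a complex null vector imposes $2d$ real equations. We get there by using positivity on the unit circle.

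**Sparsification.** Our selection lemma uses the barrier method of Batson et al. (2012). Bounds of the same type for rank-one summands appear in Avron and Boutsidis (2013) and Kozyrev and Osinsky (2025). See de Carli Silva et al. (2016) for weighted sums of arbitrary rank, and Friedland (2026) for recent links with Helly-type theorems. Selection compares matrices at one real frequency, whereas poles lie at complex frequencies. Most of our work goes into bridging this gap without depending on $n$. One step recovers Taylor coefficients of a logarithm from small subsystems, an idea familiar from the study of partition functions (Barvinok 2016).

## 2. Preliminaries and Notation

Let $[m]=\{1,\dots,m\}$ and let $\Delta([m])$ be the probability simplex. We write $\rho(\cdot)$ for the spectral radius, $\mathrm i$ for the imaginary unit, $\mathbf e_i$ for a coordinate vector, and $\mathbf 1_T$ for the indicator vector of a set $T$. Given matrices $X_1,\dots,X_m$, we write $X_u=\sum_iu_iX_i$ and $X_T=\sum_{i\in T}X_i$.

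### 2.1. Multi-Objective LQR

The state follows $x_{t+1}=Ax_t+Bu_t+\xi_t$, with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$, and i.i.d. isotropic Gaussian noise. Objective $i\in[m]$ is the long-run average of $x_t^\top Q_ix_t+u_t^\top R_iu_t$ under a stabilizing feedback $u_t=Kx_t$. All instances in this paper satisfy the following.

**Assumption 1.** $(A,B)$ is stabilizable, and $Q_i\succ0$ and $R_i\succ0$ for all $i$.

For $w\in\Delta([m])$, the optimal controller for the cost $(Q_w,R_w)$ is
$$K_w=-(R_w+B^\top PB)^{-1}B^\top PA,$$
where $P\succ0$ solves
$$P=Q_w+A^\top PA-A^\top PB(R_w+B^\top PB)^{-1}B^\top PA.$$
The Pareto-optimal controllers are exactly the $K_w$, and $K_w$ is continuous in $w$ (Jadbabaie et al. 2024).

**Definition 1 (Margins).** The decay rate at $w$ is $\beta(w)=-\log\rho(A+BK_w)\in(0,\infty]$. We set
$$\beta_k=\min\{\beta(w):|\operatorname{supp}w|\le k\},\qquad \bar\beta=\min_w\beta(w).$$

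Thus $\beta_1\ge\beta_2\ge\dots\ge\beta_m=\bar\beta$, and $\beta_1$ involves only the $m$ individually optimal controllers.

### 2.2. Popov Functions

The controller $K_w$ is nonlinear in $w$, but its poles can be read from a matrix that is linear in $w$. Fix a stabilizing $K_0$, and put $G(z)=(zI-A-BK_0)^{-1}B$ and $U(z)=I+K_0G(z)$. The Popov function of objective $i$ is the $d\times d$ matrix
$$\Phi_i(z)=G(1/z)^\top Q_iG(z)+U(1/z)^\top R_iU(z).$$
Let $\chi_w$ and $\chi_0$ be the characteristic polynomials of $A+BK_w$ and $A+BK_0$. The next lemma is the classical return-difference identity (Anderson and Moore 2007).

**Lemma 1.** *Each $\Phi_i$ is positive definite on the unit circle. For every $w$ there is $\kappa_w>0$ with*
$$\det\Phi_w(z)=\kappa_w\frac{\chi_w(z)\chi_w(1/z)}{\chi_0(z)\chi_0(1/z)}.$$

*Proof.* Positivity holds because $G(z)v=0$ and $U(z)v=0$ force $v=0$. The Riccati equation gives
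$$\operatorname{diag}(Q_w-P,R_w)+[A\ \ B]^\top P[A\ \ B]=[-K_w\ \ I]^\top(R_w+B^\top PB)[-K_w\ \ I].$$
Multiply on the right by the column $(G(z);U(z))$ and on the left by its transpose at $1/z$. Since $AG+BU=zG$, the two terms containing $P$ on the left cancel. Hence
$$\Phi_w(z)=W(1/z)^\top(R_w+B^\top PB)W(z),\qquad W=I+(K_0-K_w)G.$$
Finally, $\det(I+XY)=\det(I+YX)$ gives $\det W=\chi_w/\chi_0$. ∎

## 3. Main Results

Our main theorem compares the margin of the front with the margins of its small subproblems.

**Theorem 1.** *Suppose Assumption 1 holds and $\max\{d,2\}\le k\le2d$. With $r=(d+1)/(k-d+1)$,*
$$\bar\beta\le\beta_k\le10^4\,r^{5/2}\,\bar\beta.$$

For $k=d$ we have $r=d+1$. For $k=\lceil(1+\epsilon)d\rceil$ with $0<\epsilon\le1$, we have $r\le1/\epsilon$. We have not optimized the numerical constant. The next result shows that the threshold $k=d$ and a polynomial dependence on $r$ are both necessary.

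**Theorem 2.**

*(a) For every $d\ge2$ and $N\ge1$, there is an instance with $n=m=d$ and diagonal costs such that $\rho(A+BK_w)\le(1+N)^{-1/d}$ whenever $|\operatorname{supp}w|<d$, while $\rho(A+BK_w)\ge1-\sqrt{d/N}$ for uniform $w$.*

*(b) For all $d$ and $k$ as in Theorem 1, there is an instance with $\bar\beta<\infty$ and $\beta_k\ge\frac13r^{1/8}\bar\beta$.*

In part (a), a disturbance circulates around a ring of $d$ actuators, and party $i$ objects to using actuator $i$. Any proper subset of the parties leaves one actuator cheap, and that actuator removes the disturbance. When all parties are present, the disturbance is barely damped.

**Single-input systems.** It remains to treat $k=d=1$.

**Theorem 3.** *Suppose Assumption 1 holds and $d=1$. Then*
$$\sinh\bar\beta\ge\sin\Big(\frac{\pi}{2n}\Big)\sinh\beta_1.$$
*Conversely, for every $n\ge3$ and $\alpha>0$, there is a single-input instance with $m=2$, $\beta_1=\alpha$, and*
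$$\sinh\bar\beta\le\tan\Big(\frac{\pi}{2n-2}\Big)\cosh\alpha.$$

Letting $\alpha\to\infty$ shows that the best coefficient is $(1+o(1))\pi/(2n)$. Convexity of $\sinh$ gives $\beta_1\le n\bar\beta$, and the choice $\alpha=1$ shows that this order is attained.

*Proof sketch of Theorem 1.* Lemma 1 turns poles into singular points of $\Phi_w$, and Carathéodory's theorem leaves at most $2d+1$ objectives. After a change of variables, every positive combination of $k$ Popov functions is invertible on a strip whose width is proportional to $\beta_k$. Section 4 shows that their full sum is then invertible on a strip narrower by a factor $O(r^{5/2})$. Section 5 gives the proofs of all three theorems.

## 4. Zero-Free Strips for Sums of Positive Matrix Functions

This section contains the analytic core of the argument. It makes no reference to the state dimension.

**Notation.** We write $\zeta=\theta+\mathrm iy$, and let
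$$\Omega=\{|y|<\pi\},\qquad \mathbb D_+=\{|\zeta|\le1/4,\ y\ge0\}.$$

**Theorem 4.** *Let $\max\{d,2\}\le k<m\le2d+1$ and $r=(d+1)/(k-d+1)$. Let $\Psi_1,\dots,\Psi_m$ be holomorphic $d\times d$ matrix functions on $\Omega$ that are Hermitian positive definite on $\mathbb R$. Suppose $\Psi_u$ is invertible throughout $\Omega$ for every nonzero $u\ge0$ with $|\operatorname{supp}u|\le k$. Then $\Psi_{[m]}(\mathrm iy)$ is invertible for $0\le y\le r^{-5/2}/2700$.*

*Proof sketch.* We select a set $S$ of at most $k$ terms that is comparable to the full sum at $0$, and put $M=\Psi_S^{-1}\Psi_{S^c}$. The full sum is singular exactly when $M$ has eigenvalue $-1$. We show that the spectrum of $M$ lies in $[0,O(r^3)]$ on a real interval, and in a disc of radius $e^{O(r)}$ on $\mathbb D_+$. Chebyshev polynomials then show that it cannot reach $-1$ below a height of order $r^{-5/2}$.

We use three classical facts.

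- **Vesentini's theorem.** If $Y$ is a holomorphic matrix function, then $\log\rho(Y)$ is subharmonic, with the value $-\infty$ allowed (Ransford 1995, §6.4). Applying this to $e^Y$ shows that the largest real part of an eigenvalue of $Y$ is subharmonic.
- **Rellich's theorem.** The eigenvalues of a real-analytic Hermitian matrix function of one real variable can be labeled real-analytically (Kato 1995, §II.6).
- **Bernstein's lemma.** A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|+1)^d$ at $x\in\mathbb C$ (Ransford 1995, §5.5).

### 4.1. Comparing Two Sparse Combinations

The hypotheses of Theorem 4 are in force for the rest of this section.

**Lemma 2.** *Let $u,v\ge0$ be nonzero with $|\operatorname{supp}(u+v)|\le k$, and let $H=\Psi_u^{-1}\Psi_v$.*

*(a) On $\mathbb R$, the eigenvalues of $H$ can be labeled so that their logarithms are $1$-Lipschitz.*

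*(b) On $\mathbb D_+$, we have $\rho(H(\zeta))\le e^2\rho(H(0))$.*

*(c) On $\mathbb D_+$, we have $|\det H(\zeta)|\le e^{2d/3}\det H(0)$.*

*Proof.* For every $t\ge0$, the matrix $\Psi_v+t\Psi_u$ is invertible on $\Omega$. Hence the spectrum of $H$ avoids $(-\infty,0]$, and the principal logarithm $E=\log H$ is holomorphic on $\Omega$. The largest value of $|\operatorname{Im}\eta|$ over eigenvalues $\eta$ of $E$ is continuous, and it is subharmonic by Vesentini's theorem applied to $\pm\mathrm iE$. It is bounded by $\pi$ and vanishes on $\mathbb R$. The maximum principle for bounded subharmonic functions on a strip gives
$$|\operatorname{Im}\eta|\le|y|\quad\text{for every eigenvalue }\eta\text{ of }E(\theta+\mathrm iy).\tag{1}$$

(a) On $\mathbb R$, the matrix $H$ is similar to $\Psi_u^{-1/2}\Psi_v\Psi_u^{-1/2}$. By Rellich's theorem, the eigenvalues of $E$ are therefore real-analytic functions $\eta_l(\theta)$. Each extends holomorphically near the real axis and remains an eigenvalue there. Letting $y\to0$ in (1) gives $|\eta_l'|\le1$.

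(b) Suppose that for some $\zeta_1\in\mathbb D_+$, an eigenvalue of $E(\zeta_1)$ has real part $a\ge\log\rho(H(0))+2$. Let $h$ be the largest real part of an eigenvalue of $-(E-aI)^2+(3\mathrm i\zeta-\zeta^2)I$. Then $h$ is subharmonic, and
$$h(\zeta)=\max_\eta\big[(\operatorname{Im}\eta)^2-(\operatorname{Re}\eta-a)^2\big]-3y-\theta^2+y^2.$$
On $[-1,1]$, part (a) gives $\eta\le a-1$, so $h\le-1$. On the upper unit semicircle, (1) gives $h\le-1+3y^2-3y\le-1$. However, $h(\zeta_1)\ge-3/4-1/16>-1$, contradicting the maximum principle.

(c) By (1), $|\operatorname{Im}\operatorname{Tr}E|\le d$ on the unit disc, and $\operatorname{Tr}E(0)$ is real. The Borel–Carathéodory inequality gives, on $\mathbb D_+$,
$$|\operatorname{Tr}E(\zeta)-\operatorname{Tr}E(0)|\le\frac{2|\zeta|}{1-|\zeta|}\,d\le\frac{2d}3.$$
The claim follows since $\det H=e^{\operatorname{Tr}E}$. ∎

### 4.2. Bounds on the Spectrum

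Set $j=\lceil(k-d)/2\rceil$ and $s=k-j$, so that $d\le s\le k$. Both $s-d+1$ and $j+1$ are at least $(k-d+1)/2$. If $k>d$, then also $j\ge(k-d+1)/3$. Since $m\le2d+1$, we have $r\ge1$ and
$$\frac{m+1}{s-d+1}\le4r,\qquad \frac d{j+1}\le2r,\qquad m-s\le3rj\ \text{ if }k>d.\tag{2}$$

Lemma 5 (appendix), applied to the matrices $\Psi_i(0)$, provides a set $S$ of size $s$ with
$$\Psi_{[m]}(0)\preceq16r^2\,\Psi_S(0).\tag{3}$$
When $k=d$, it also gives
$$\operatorname{Tr}\big(\Psi_S(0)^{-1}\Psi_{[m]}(0)\big)\le2r^2.\tag{4}$$
For $T\subseteq S^c=[m]\setminus S$, put $H_T=\Psi_S^{-1}\Psi_T$, and let $M=H_{S^c}$. These functions are holomorphic on $\Omega$. Lemma 2 applies to $H_T$ whenever $1\le|T|\le j$. We also write $p(x,\zeta)=\det\Psi_x(\zeta)$ and $\partial_i=\partial/\partial x_i$.

**Lemma 3.** *For $\theta\in[-1,1]$, the eigenvalues of $M(\theta)$ lie in $[0,200r^3]$.*

*Proof.* The eigenvalues are positive, since $\Psi_S(\theta)$ and $\Psi_{S^c}(\theta)$ are positive definite.

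First suppose $k>d$. By (2), we can partition $S^c$ into at most $4r$ sets $T$ of size at most $j$. Lemma 2(a) and (3) give $\Psi_T(\theta)\preceq16er^2\Psi_S(\theta)$ for each of them. Summing proves the claim, as $64e<200$.

Now suppose $k=d\ge2$. Here no term can be added to $S$, so we exchange terms. The polynomial $p(\cdot,\theta)$ has nonnegative coefficients, as one sees by writing each $\Psi_i(\theta)$ as a sum of positive rank-one matrices and applying the Cauchy–Binet formula. Fix $i\notin S$. Every monomial of $\partial_ip$ has degree $d-1$ and so omits some $a\in S$. Writing $S_a=S\setminus\{a\}$, we obtain
$$\operatorname{Tr}(\Psi_S^{-1}\Psi_i)(\theta)=\frac{\partial_ip(\mathbf 1_S,\theta)}{p(\mathbf 1_S,\theta)}\le\sum_{a\in S}\frac{\partial_ip(\mathbf 1_{S_a},\theta)}{p(\mathbf 1_S,\theta)}=\sum_{a\in S}\frac{\operatorname{Tr}(\Psi_{S_a}^{-1}\Psi_i)(\theta)}{\det(I+\Psi_{S_a}^{-1}\Psi_a)(\theta)}.$$
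Each numerator and each denominator on the right involves only $d$ terms, so Lemma 2(a) applies to it. With $x=\mathbf 1_{S_a}+e^{-1}\mathbf e_a$, the summand for $a$ is at most
$$\frac{e\operatorname{Tr}(\Psi_{S_a}^{-1}\Psi_i)(0)}{\det(I+e^{-1}\Psi_{S_a}^{-1}\Psi_a)(0)}=e\,\frac{\partial_ip(\mathbf 1_{S_a},0)}{p(x,0)}\le e\operatorname{Tr}(\Psi_x^{-1}\Psi_i)(0)\le e^2\operatorname{Tr}(\Psi_S^{-1}\Psi_i)(0).$$
The two inequalities use $\mathbf 1_{S_a}\le x$ and $x\ge e^{-1}\mathbf 1_S$, respectively. Summing over $a$ and $i$ and using (4) gives $\operatorname{Tr}M(\theta)\le2e^2dr^2\le200r^3$. ∎

**Lemma 4.** *For $\zeta\in\mathbb D_+$, we have $\rho(M(\zeta))\le9000\,r^3\,6000^{2r}$.*

*Proof.* Fix $\zeta$. Let $F(t)=\det(I+tM(\zeta))$ and $t_0=1/(9000r^3)$. We bound the first $j$ Taylor coefficients of $\log F$, then bound $F$ itself, and finally combine the two estimates.

*Step 1: power sums.* This step is empty when $j=0$. Let $1\le q\le j$. Since $\lfloor j/q\rfloor\ge j/(2q)$, (2) lets us partition $S^c$ into $N\le7rq$ blocks $T_1,\dots,T_N$ of size at most $\lfloor j/q\rfloor$. A union $T$ of at most $q$ blocks has at most $j$ elements. For such a union, Lemma 2(b) and (3) give
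$$|\operatorname{Tr}(H_T(\zeta)^q)|\le d(16e^2r^2)^q.$$
Apply Lemma 6 (appendix), with $\tau=1/(14r)$, to the polynomial $x\mapsto\operatorname{Tr}\big((\sum_ax_aH_{T_a}(\zeta))^q\big)$. Since $(1+2\tau)^N\le e^q$, we get
$$|\operatorname{Tr}(M(\zeta)^q)|\le d(14er)^q(16e^2r^2)^q\le d(4500r^3)^q.$$
Consequently, the truncated logarithm
$$L(t)=\sum_{q=1}^j\frac{(-1)^{q-1}}q\operatorname{Tr}(M(\zeta)^q)\,t^q$$
satisfies $|L(t)|\le d\log2$ for $|t|\le t_0$.

*Step 2: the determinant.* Let $0<t\le t_0$ and $x=\mathbf 1_S+t\mathbf 1_{S^c}$. By (3), $\Psi_x(0)\preceq2\Psi_S(0)$. Let $v$ be the restriction of $x$ to a nonempty set of at most $d$ coordinates. Choose $a\in S$ and $a'\in\operatorname{supp}v$. Consecutive vectors in the list
$$\mathbf 1_S,\quad\mathbf e_a,\quad\mathbf e_{a'},\quad v$$
have joint support of size at most $k$, because $k\ge\max\{d,2\}$. Three applications of Lemma 2(c) yield
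$$\left|\frac{p(v,\zeta)}{p(\mathbf 1_S,\zeta)}\right|\le e^{2d}\,\frac{p(v,0)}{p(\mathbf 1_S,0)}\le(2e^2)^d.$$
Apply Lemma 6, with $q=d$ and $\tau=1$, to $\xi\mapsto p((\xi_ix_i)_i,\zeta)/p(\mathbf 1_S,\zeta)$. This gives $|F(t)|\le3^m(2e^2)^d\le400^d$ on $[0,t_0]$. Bernstein's lemma, in the variable $1-2t/t_0$, then gives $|F(t)|\le2800^d$ for all complex $|t|\le t_0$.

*Step 3: the zeros.* The function $Fe^{-L}-1$ vanishes to order at least $j+1$ at $0$. By Steps 1 and 2, it is bounded by $6000^d$ on $|t|\le t_0$. On this disc, the Schwarz lemma gives
$$|F(t)e^{-L(t)}-1|\le6000^d(|t|/t_0)^{j+1}.$$
The left side equals $1$ at a zero of $F$. By (2), every zero therefore has $|t|\ge t_0\,6000^{-2r}$. The zeros are the numbers $-1/\lambda$ for the nonzero eigenvalues $\lambda$ of $M(\zeta)$, which proves the claim. ∎

### 4.3. Proof of Theorem 4

Let $\Lambda=200r^3$, and let $C_N$ be the Chebyshev polynomial of degree $N$. The function
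$$h(\zeta)=\log\rho\big(C_N(I-2M(\zeta)/\Lambda)\big)$$
is subharmonic. By Lemma 3, $h\le0$ on the diameter of $\mathbb D_+$. By Lemma 4 and Bernstein's lemma,
$$h\le N\log(183\cdot6000^{2r})\le23rN\quad\text{on }\mathbb D_+.$$
The harmonic function $16(\theta^2-y^2)+8y$ is nonnegative on the diameter. On the semicircle it equals $1+8y(1-4y)\ge1$. The maximum principle therefore gives $h(\mathrm iy)\le184rNy$ for $0\le y\le1/4$.

Suppose $\Psi_{[m]}(\mathrm iy)$ is singular for such a $y$. Then $-1$ is an eigenvalue of $M(\mathrm iy)$, so
$$e^{h(\mathrm iy)}\ge C_N(1+2/\Lambda)\ge\tfrac12\big(1+2/\sqrt\Lambda\big)^N\ge\tfrac12e^{N/\sqrt\Lambda}.$$
Letting $N\to\infty$ gives $y\ge1/(184r\sqrt\Lambda)>r^{-5/2}/2700$. ∎

## 5. Proofs of Main Results

**Proof of Theorem 1.** We may assume $\bar\beta<\beta_k$. Fix a finite $b$ with $\bar\beta<b\le\beta_k$, and form the Popov functions using $K_0=K_{\mathbf e_1}$. They are holomorphic on the annulus $e^{-b}<|z|<e^b$. By Lemma 1, $\Phi_u$ is invertible there for every nonzero $u\ge0$ with $|\operatorname{supp}u|\le k$.

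Choose $w$ such that $A+BK_w$ has an eigenvalue $z_0=e^{\mathrm i\theta_0-\bar\beta}$. Lemma 1 gives $v\ne0$ with $\sum_iw_i\Phi_i(z_0)v=0$. By Carathéodory's theorem in $\mathbb C^d=\mathbb R^{2d}$, we can preserve this equation while reducing the support of $w$ to at most $2d+1$ elements. The support still has more than $k$ elements, since $\Phi_w(z_0)$ is singular.

For $i\in\operatorname{supp}w$, put
$$\Psi_i(\zeta)=w_i\,\Phi_i\big(e^{\mathrm i\theta_0+\mathrm ib\zeta/\pi}\big).$$
These functions satisfy the hypotheses of Theorem 4, and their sum is singular at $\zeta=\mathrm i\pi\bar\beta/b$. Hence $b\le2700\pi r^{5/2}\bar\beta\le10^4r^{5/2}\bar\beta$. Letting $b$ increase to $\beta_k$ completes the proof. ∎

**Proof of Theorem 2(a).** Let $A$ be the cyclic permutation matrix of size $d$, and set
$$B=I,\qquad Q_i=NI,\qquad R_i=I+N^2\mathbf e_i\mathbf e_i^\top.$$
The Riccati equation becomes $P=NI+A^\top(P^{-1}+R_w^{-1})^{-1}A$. Its iteration preserves diagonal matrices, so $P$ is diagonal and $P\succeq NI$. The closed loop $(R_w+P)^{-1}R_wA$ is a weighted cyclic shift, and
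$$\rho(A+BK_w)^d=\prod_{i=1}^d\frac{1+N^2w_i}{1+N^2w_i+P_{ii}}.$$
If some $w_i=0$, this product is at most $1/(1+N)$.

For uniform $w$, we have $R_w=\nu I$ with $\nu=1+N^2/d$, and $P=\lambda I$ with $\lambda^2=N(\lambda+\nu)$. The spectral radius is $\rho=\nu/(\lambda+\nu)$, so $(1-\rho)^2=N/(\lambda+\nu)\le d/N$. ∎

**Proof of Theorem 2(b).** We build a complex linear system whose sparse solutions have large $\ell_1$ norm, and then turn these norms into decay rates.

Let $J=2(k-d+1)$. If $J>d$, then $r\le2$ and any instance with $\bar\beta<\infty$ suffices. Otherwise, let $h\ge0$ be the largest integer with $J(3^h+1)/2\le d$. Maximality gives $r\le3^{h+1}+1\le4\cdot3^h$. Since $(2/\sqrt3)^8>3$,
$$\tfrac12(2/\sqrt3)^h\ge\tfrac12(r/4)^{1/8}>\tfrac13r^{1/8}.\tag{5}$$

*Step 1: one tree.* Put a complex variable at each leaf of a ternary tree of depth $h$, and define the value of a node as the sum over its leaves. Let $\omega=e^{2\pi\mathrm i/3}$. Require the root value to be $1$, and require
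$$y_0+\omega y_1+\omega^2y_2=0$$
for the values $y_0,y_1,y_2$ of the children of each internal node. This is a system $V_0x=\mathbf e_1$ with $d_0=(3^h+1)/2$ nonzero orthogonal rows. Its constant solution has $\|x\|_1=1$.

We claim that a solution supported on linearly independent columns has $\|x\|_1=(2/\sqrt3)^h$. Suppose all three children of some node have nonzero values. Multiply $x$ by $\omega^a/y_a$ below child $a$, and set it to zero elsewhere. The result is a nonzero vector in $\ker V_0$ supported inside $\operatorname{supp}x$, which is impossible.

Thus at every internal node some child has value zero. The constraint then forces the other two to have modulus $|y|/\sqrt3$, where $y$ is the value of the node. Summing level by level proves the claim.

*Step 2: many trees.* Let $V$ be block diagonal with $J$ copies of $V_0$ and an identity block of size $d-Jd_0$. Denote its columns by $v_1,\dots,v_m\in\mathbb C^d$, and let $g_0=(\mathbf e_1,\dots,\mathbf e_1,0)$. Define
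$$\mu_T(g)=\min\{\|x\|_1:Vx=g,\ \operatorname{supp}x\subseteq T\},$$
with value $\infty$ if there is no solution. Then $\mu_{[m]}(g_0)\le J$. If $T$ indexes a spanning set and $|T|\le k$, at most $k-d<J/2$ trees contribute more than $d_0$ columns to it. Step 1 therefore gives $\mu_T(g_0)\ge\frac J2(2/\sqrt3)^h$.

For spanning $T$, the function $\mu_T$ is a norm and hence continuous. Choose $g$ close to $g_0$ and outside every proper subspace spanned by columns of $V$. Then $\mu_T(g)=\infty$ for nonspanning $T$, and (5) gives
$$\min_{|T|\le k}\mu_T(g)>\tfrac13r^{1/8}\mu_{[m]}(g).$$

*Step 3: decay rates.* Put $X_i=v_iv_i^*+\eta I$ with $\eta>0$, and let $f(w)=(g^*X_w^{-1}g)^{1/2}$. As in the work of Elfving (1952) on optimal design, we use the least-squares identity
$$f(w)^2=\min_{\operatorname{supp}x\subseteq\operatorname{supp}w}\Big\{\sum_{i:w_i>0}\frac{|x_i|^2}{w_i}+\frac{\|g-Vx\|_2^2}\eta\Big\}.$$
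Minimizing over $w\in\Delta([m])$ supported in $T$ replaces the first term by $\|x\|_1^2$. The resulting minimum increases to $\mu_T(g)^2$ as $\eta\downarrow0$. Hence, for small $\eta$,
$$\min_{|\operatorname{supp}w|\le k}f(w)>\tfrac13r^{1/8}\min_wf(w).$$
Lemma 8 (appendix) provides instances with $\beta(w)=\epsilon f(w)(1+O(\epsilon))$ uniformly in $w$. Taking $\epsilon$ small proves the result. ∎

**Proof of Theorem 3.** We use the classical observation that numbers in an open half-plane bounded by a line through $0$ cannot sum to zero (Marden 1966).

We may assume $\beta:=\bar\beta<\beta_1$. Let $z=e^{\mathrm i\theta-\beta}$ be an eigenvalue of some $A+BK_w$. Since $d=1$, Lemma 1 gives
$$\sum_iw_i\kappa_{\mathbf e_i}\chi_{\mathbf e_i}(z)\chi_{\mathbf e_i}(1/z)=0.\tag{6}$$
The $n$ roots $a$ of $\chi_{\mathbf e_i}$ are closed under conjugation, so
$$\chi_{\mathbf e_i}(z)\chi_{\mathbf e_i}(1/z)=\prod_a(1-a/z)(1-\bar az).$$
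A zero root contributes the factor $1$. Any other root has the form $a=e^{\mathrm i(\theta+t)-\alpha}$ with $\alpha\ge\beta_1$, and contributes
$$2e^{-\alpha}\big(\cosh\alpha-\cosh\beta\cos t-\mathrm i\sinh\beta\sin t\big).$$
Let $\psi=\arcsin(\sinh\beta/\sinh\alpha)$. By the Cauchy–Schwarz inequality,
$$\sinh\beta\cos\psi\,|\sin t|+\cosh\beta\sin\psi\cos t\le\sqrt{\sinh^2\beta+\sin^2\psi}=\sin\psi\cosh\alpha.$$
This says that the argument of the factor is at most $\psi$ in absolute value. If $n\arcsin(\sinh\beta/\sinh\beta_1)<\pi/2$, every product in (6) has positive real part, a contradiction. This proves the first assertion.

For the converse, let $c(z)=(z+1/z)/2$. Apply Lemma 7 (appendix) to the two functions $(\cosh\alpha\pm c(z))^{n-1}$. The resulting instance has $n$ states and $\beta_1=\alpha$. At $z=\mathrm ie^{-\beta}$, the sum of the two functions is $2\operatorname{Re}\big((\cosh\alpha+\mathrm i\sinh\beta)^{n-1}\big)$. It vanishes when $\sinh\beta=\tan(\pi/(2n-2))\cosh\alpha$, so $\bar\beta$ is at most this $\beta$. ∎

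## 6. Conclusion

We showed that the number of inputs is the smallest number of objectives whose compromises control the decay rate of an LQR Pareto front. Combining a fixed fraction more determines that rate up to a constant, uniformly over stabilizable systems and positive definite costs.

Two questions remain open. First, the optimal exponent of $r$ lies between $1/8$ and $5/2$, and we have not determined it. Second, our results concern asymptotic decay. The bounds of Jadbabaie et al. (2024) also involve a uniform constant for transient growth, and we do not know how many objectives are needed to control it.

## References

Anderson BDO, Moore JB (2007) *Optimal Control: Linear Quadratic Methods*. Dover.

Avron H, Boutsidis C (2013) Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34(4).

Bartlett AC, Hollot CV, Lin H (1988) Root locations of an entire polytope of polynomials: It suffices to check the edges. *Math. Control Signals Systems* 1.

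Barvinok A (2016) *Combinatorics and Complexity of Partition Functions*. Springer.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6).

Cobb JD, DeMarco CL (1989) The minimal dimension of stable faces required to guarantee stability of a matrix polytope. *IEEE Trans. Automat. Control* 34(9).

de Carli Silva MK, Harvey NJA, Sato CM (2016) Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* 12(1).

Dritschel MA, Rovnyak J (2010) The operator Fejér–Riesz theorem. In *A Glimpse at Hilbert Space Operators*. Birkhäuser.

Ehrgott M, Nickel S (2002) On the number of criteria needed to decide Pareto optimality. *Math. Methods Oper. Res.* 55.

Elfving G (1952) Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23(2).

Friedland O (2026) Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

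Gurvits L, Olshevsky A (2009) On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. *IEEE Trans. Automat. Control* 54(2).

Jadbabaie A, Shah D, Sinclair SR (2024) Multi-objective LQR with linear scalarization. arXiv:2408.04488.

Kato T (1995) *Perturbation Theory for Linear Operators*. Springer.

Kozyrev I, Osinsky A (2025) Subset selection for matrices in spectral norm. arXiv:2507.20435.

Mäkilä PM (1989) On multiple criteria stationary linear quadratic control. *IEEE Trans. Automat. Control* 34(12).

Marden M (1966) *Geometry of Polynomials*. American Mathematical Society.

Ransford T (1995) *Potential Theory in the Complex Plane*. Cambridge University Press.

## Appendix A. Auxiliary Lemmas

### A.1. Matrix and Polynomial Properties

**Lemma 5.** *Let $X_1,\dots,X_m$ be Hermitian positive definite $d\times d$ matrices, and let $d\le s\le m$. There is a set $S$ of size $s$ with*
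$$X_{[m]}\preceq\Big(\frac{m+1}{s-d+1}\Big)^2X_S,\qquad\operatorname{Tr}(X_S^{-1}X_{[m]})\le\frac{(m+1)^2}{2(s-d+1)}.$$

*Proof.* By a congruence, assume $X_{[m]}=I$. Define
$$y=\frac{s-d+1}2,\qquad\ell_t=\frac y{d+y}\cdot\frac{t+1-d-y}{m+1-d-y},\qquad\varphi_\ell(X)=\ell\operatorname{Tr}\big((X-\ell I)^{-1}\big).$$
We remove one matrix at a time. We maintain that the sum $X$ of the $t$ remaining matrices satisfies $X\succ\ell_tI$ and $\varphi_{\ell_t}(X)\le y$. This holds for $t=m$.

Suppose it holds for some $t>s$. Write $\ell=\ell_t$, $\ell'=\ell_{t-1}$, and $g=t-d-y>0$, so that $\ell-\ell'=\ell'/g$. Put $Z=X-\ell'I$. For the remaining indices, let
$$a_i=\operatorname{Tr}(Z^{-1}X_i),\qquad c_i=\operatorname{Tr}(Z^{-2}X_i)>0,\qquad c=\sum_ic_i.$$
Summing over the eigenvalues $\lambda$ of $X$ gives
$$\varphi_\ell(X)-\varphi_{\ell'}(X)=\sum_\lambda\frac{(\ell-\ell')\lambda}{(\lambda-\ell)(\lambda-\ell')}\ge\frac{\ell'c}g.$$
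Also, $\sum_i(1-a_i)=t-d-\varphi_{\ell'}(X)\ge g$. Hence some $i$ has $1-a_i\ge gc_i/c>0$.

For this $i$, the matrix $Y=Z^{-1/2}X_iZ^{-1/2}$ has trace $a_i<1$. Thus $Z-X_i\succ0$ and $(I-Y)^{-1}\preceq I+Y/(1-a_i)$. It follows that
$$\varphi_{\ell'}(X-X_i)\le\varphi_{\ell'}(X)+\frac{\ell'c_i}{1-a_i}\le\varphi_\ell(X)\le y,$$
so we may remove $X_i$.

At $t=s$, we have $X_S\succ\ell_sI$ and $\operatorname{Tr}(X_S^{-1})\le y/\ell_s$. Both claims follow from
$$\ell_s=\frac{y^2}{(d+y)(m+1-d-y)}\ge\frac{4y^2}{(m+1)^2}.\qquad∎$$

**Lemma 6.** *If $f$ is a polynomial of total degree at most $q$ in $N$ variables and $0<\tau\le1$, then*
$$|f(\mathbf 1_{[N]})|\le\tau^{-q}(1+2\tau)^N\max_{|T|\le q}|f(\mathbf 1_T)|.$$

*Proof.* By inclusion–exclusion, the coefficients of the monomials with support exactly $U$ sum to $\sum_{T\subseteq U}(-1)^{|U\setminus T|}f(\mathbf 1_T)$. Adding these sums over $|U|\le q$ gives $f(\mathbf 1_{[N]})$. The total number of terms is
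$$\sum_{l\le q}\binom Nl2^l\le\tau^{-q}(1+2\tau)^N.\qquad∎$$

### A.2. LQR Properties

**Lemma 7.** *Let $\Theta_i(z)=\sum_{|t|\le\ell}\Theta_{i,t}z^t$, for $i\in[m]$, have real $d\times d$ coefficients and be Hermitian positive definite on the unit circle. There is an instance with $n=d(\ell+1)$ in which, for every $w$, the nonzero eigenvalues of $A+BK_w$ are the zeros of $\det\Theta_w$ in $0<|z|<1$.*

*Proof.* Take the shift register whose state stores the last $\ell+1$ inputs. Then $A$ is nilpotent, and $K_0=0$ gives $U=I$ and $G(z)=(z^{-1}I;\dots;z^{-\ell-1}I)$. Choose $\delta>0$ such that every $\Theta_i-\delta(\ell+2)I$ is positive definite on the circle.

The matrix Fejér–Riesz theorem states that a positive semidefinite trigonometric matrix polynomial of degree at most $\ell$ equals $F^*F$ on the circle, where $F$ is a matrix polynomial in $z^{-1}$ of degree at most $\ell$ (Dritschel and Rovnyak 2010). Hence
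$$\Theta_i(z)-\delta(\ell+2)I=G(1/z)^\top W_iG(z)$$
for some Hermitian $W_i\succeq0$. Since the coefficients are real, we may replace $W_i$ by its entrywise real part. Setting $Q_i=W_i+\delta I$ and $R_i=\delta I$ gives $\Phi_i=\Theta_i$. The claim follows from Lemma 1 with $\chi_0(z)=z^n$. ∎

**Lemma 8.** *Let $X_1,\dots,X_m$ be Hermitian positive definite $d\times d$ matrices, let $g\ne0$, and put $f(w)=(g^*X_w^{-1}g)^{1/2}$. For small $\epsilon>0$, there is an instance with $d$ inputs and $\beta(w)=\epsilon f(w)(1+O(\epsilon))$, uniformly in $w\in\Delta([m])$.*

*Proof.* By a congruence, assume $g=\mathbf e_1$. Using entrywise real and imaginary parts, define
$$Y_i(z)=\operatorname{Re}X_i+\tfrac12(z-1/z)\operatorname{Im}X_i.$$
On the unit circle, $Y_i$ is a convex combination of $X_i$ and $\overline{X_i}$. It equals these matrices at $z=\mathrm i$ and $z=-\mathrm i$, respectively. Let $c(z)=(z+1/z)/2$ and $D(z)=\operatorname{diag}(c(z),1,\dots,1)$. The functions
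$$\Theta_i=DY_iD+\epsilon^2\mathbf e_1\mathbf e_1^\top$$
satisfy the hypotheses of Lemma 7, and
$$\det\Theta_w=\det Y_w\cdot\big(c^2+\epsilon^2(Y_w^{-1})_{11}\big).$$

By compactness, there is a fixed annulus around the unit circle on which $Y_w^{-1}$ exists and is bounded and Lipschitz, uniformly in $w$. A zero of $\det\Theta_w$ in this annulus has $c(z)=O(\epsilon)$. It therefore has the form $z=\pm\mathrm ie^{\mathrm i\xi}$ with $\xi=O(\epsilon)$, and satisfies
$$\sin^2\xi=-\epsilon^2f(w)^2(1+O(\epsilon)).$$
Hence $\big|\log|z|\big|=|\operatorname{Im}\xi|=\epsilon f(w)(1+O(\epsilon))$.

Such zeros exist by Rouché's theorem, comparing with $c^2$ on a small fixed circle around $\mathrm i$. By Lemma 1 they come in pairs $z,1/z$, so one lies inside the unit disc. Zeros outside the annulus stay a fixed distance from the unit circle, and therefore do not affect $\beta(w)$ for small $\epsilon$. ∎
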